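# On-line load balancing in server hierarchies: Greedy on a subgraph is within a constant of optimal on every tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line load balancing of temporary tasks in server hierarchies. Crescenzi, Gambosi, Nicosia, Penna and Unger (2007) proposed running the greedy algorithm on a fixed subgraph of the graph of feasible assignments, and asked when this technique is optimal. We show that on every tree hierarchy it is optimal up to an absolute constant factor. For each tree we prove a lower bound in terms of an expansion parameter, valid even for randomized algorithms and unit weights. We then construct, in polynomial time, a subgraph on which greedy comes within a factor of 88 of this bound. In particular, the best competitive ratio is $\Theta(\sqrt L)$ on the worst tree with $L$ leaves, and $\Theta(\log n/\log\log n)$ on the complete binary tree with $n$ nodes. Two examples delimit the result. The earlier cluster method loses an unbounded factor on complete binary trees. Beyond trees, there are two-level hierarchies that admit a constant-competitive algorithm, while the subgraph technique has ratio $\Omega(n^{1/4})$ even when task types may be split into independent classes.

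*Keywords:* Competitive analysis; Load balancing; Lower bound; On-line algorithm; Server hierarchy

## 1. Introduction

In on-line load balancing with restricted assignment, weighted tasks arrive one at a time. Each must be placed, immediately and irrevocably, on one of the processors allowed by its type. Tasks are *temporary*: they leave at times that are not announced. The cost is the largest load ever carried by one of the $n$ processors.

When all types are possible, the best competitive ratio is $\Theta(\sqrt n)$. The lower bound is due to Azar, Broder and Karlin [1], who also showed that greedy has ratio $\Theta(n^{2/3})$. The upper bound $2\sqrt n+1$ is achieved by the Robin-Hood algorithm [2].

Better ratios are possible when the types are structured. In a *hierarchy*, a task names a processor and may run on it or on any more capable one. Bar-Noy, Freund and Naor [3] gave a 5-competitive algorithm for the linear hierarchy, and proved an $\Omega(\sqrt n)$ lower bound for the worst tree hierarchy.

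Crescenzi, Gambosi, Nicosia, Penna and Unger [4] introduced the *sub-greedy* algorithm, which discards some feasible assignments in advance and is greedy on the rest. It generalizes the cluster algorithm of [5], and it consults only the current loads of the eligible processors. They proved that it is $h$-competitive on trees of height $h$. They also proved that a variant, *sub-greedy\**, which keeps separate loads for several classes of types, is $(2\sqrt n+2)$-competitive on every hierarchy. Their paper ends by asking for hypotheses under which the technique is optimal.

These bounds settle the order of magnitude for the worst tree, but not for a given tree. We determine it for every tree, and we obtain the following results.

- **On every tree, sub-greedy can be improved by at most a constant factor.** We define a parameter $\gamma(T)$ of a rooted tree $T$. No deterministic algorithm has ratio below $\gamma(T)-1$, and no randomized algorithm has ratio below $\gamma(T)/2$ (Theorem 4). Plain sub-greedy, on a subgraph computable in polynomial time, has ratio at most $29\gamma(T)+30$ (Theorem 8). Thus randomization, memory of the past and knowledge of distant loads together gain only a constant factor.
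- **The cluster algorithm does not have this property.** On the complete binary tree of height $h$ it has ratio $\Omega(h/\log\log h)$, whereas the optimum is $\Theta(h/\log h)$ (Theorems 9 and 10).
- **The property fails for general hierarchies.** The hierarchy formed by the points and lines of a finite projective plane admits a 124-competitive algorithm. On it, every sub-greedy\* algorithm has ratio $\Omega(n^{1/4})$ (Theorems 13 and 14). This is a bound on the actual ratio, so no sharper analysis can avoid it.

Table 1 lists some consequences. The constants are not optimized, and on the linear hierarchy those of [3,4] are much better.

**Table 1.** Competitive ratios on tree hierarchies with $n$ nodes and height $h$.

| Hierarchy | Optimal ratio, attained by sub-greedy | Upper bound stated in [2,4] |
|---|---|---|
| Any given tree $T$ | $\Theta(\gamma(T))$ | $\min\{h,2\sqrt n+1\}$ |
| Worst tree with $L$ leaves | $\Theta(\sqrt L)$ | $\min\{h,2\sqrt n+1\}$ |
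| Worst binary tree | $\Theta(\sqrt{n/\log n})$ | $O(\sqrt n)$ |
| Complete binary tree | $\Theta(\log n/\log\log n)$ | $O(\log n)$ |

Several ingredients come from earlier work. Our adversaries release tasks and keep only those that land on chosen processors, in the spirit of the lower bounds in [1,3]. Lemma 2 is the analysis of [4]. The algorithm of Section 4.1 takes from Robin-Hood [2] the use of rich processors, of the times at which they became rich, and of doubling. Its use of expansion to reserve private processors is related to on-line routing in nonblocking networks [6].

*Paper road map.* Section 1.1 fixes the notation. Section 2 proves the two matching bounds for trees, and Section 3 applies them to particular families. Section 4 treats general hierarchies. Section 5 lists open problems.

### 1.1. Preliminaries and notation

A task has a positive integer weight and a type $x$, and it may be assigned to any processor of a set $\Gamma(x)$. For a set $X$ of types, let $\Gamma(X)=\bigcup_{x\in X}\Gamma(x)$. An *instance* $\sigma$ is a finite sequence of arrivals and deletions. We write $\mathsf{opt}(\sigma)$ for the smallest maximum load, over processors and time, of an off-line assignment that never moves a task.

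An algorithm is *$r$-competitive* if, for some constant $b$, its maximum load is at most $r\cdot\mathsf{opt}(\sigma)+b$ on every $\sigma$. It is *strictly* $r$-competitive if $b=0$. For randomized algorithms we use the expected maximum load and an oblivious adversary.

A *hierarchy* is a directed graph on the processors. There is one type for each processor $x$, also denoted by $x$, and $\Gamma(x)$ is the set of processors reachable from $x$, including $x$. In a *tree hierarchy* the graph is a rooted tree with arcs directed to the root. Then $\Gamma(x)$ is the path from $x$ to the root, and $d(x)=|\Gamma(x)|$ is the *depth* of $x$. The height is the largest depth. Every node counts as its own ancestor and descendant. Logarithms without a base are binary.

**Definition 1** (*The algorithms of* [4,5]). Fix a nonempty set $U(x)\subseteq\Gamma(x)$ for each type $x$.

- The *sub-greedy* algorithm assigns a task of type $x$ to a least loaded processor of $U(x)$. Ties are broken by an arbitrary deterministic rule.
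- It is a *cluster* algorithm if any two sets $U(x)$ and $U(x')$ are equal or disjoint.
- A *sub-greedy\** algorithm partitions the types into any number of classes. It runs sub-greedy on each class, counting only the load of that class.

As in [4], let
$$A(x)=\bigcup_{x':\,U(x')\cap U(x)\ne\emptyset}\Gamma(x'),\qquad \rho(U)=\max_x\frac{|A(x)|}{|U(x)|}.$$

**Lemma 2** (cf. [4, Theorems 5 and 6]). *Sub-greedy is strictly $(\rho(U)+1)$-competitive. For unit weights it is $\rho(U)$-competitive.*

**Proof.** Suppose that a task of type $x$ and weight $w$ goes to a processor of load $\lambda$. The processors of $U(x)$ then carry weight at least $\lambda|U(x)|$, and the off-line solution must keep all of it in $A(x)$. Hence the new load is $\lambda+w\le\rho(U)\,\mathsf{opt}+w$. Finally, $w\le\mathsf{opt}$. □

## 2. Trees and their shadows

Fix a rooted tree $T$ with $n$ nodes. A *rooted subtree* is a nonempty set of nodes that contains all ancestors of its members.

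**Definition 3** (*Shadow*). For a rooted subtree $S$ and an integer $t\ge1$, the *$t$-shadow* of $S$ is
$$\mathrm{Sh}_t(S)=\{x:\ |\Gamma(x)\setminus S|\le d(x)/t\}.$$
We denote by $\gamma=\gamma(T)$ the largest integer $t$ such that $|\mathrm{Sh}_t(S)|\ge t|S|$ for some rooted subtree $S$.

Since $S\subseteq \mathrm{Sh}_t(S)$, we have $1\le\gamma\le n$. A type in the shadow has few processors outside $S$, so its tasks can be forced into $S$. The off-line solution can instead leave them in the shadow, which may be much larger.

### 2.1. The lower bound...

**Theorem 4.** *Suppose that an algorithm is $r$-competitive on $T$ for unit weights. Then $r\ge\max\{1,\gamma/2\}$. If the algorithm is deterministic, then also $r\ge\gamma-1$.*

**Proof.** Tasks whose type is the root show that $r\ge1$. Let $t=\gamma$, let $S$ be as in Definition 3, and put $X=\mathrm{Sh}_t(S)$, so that $|X|\ge t|S|$. Fix an integer $M\ge1$.

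The adversary visits the nodes of $X$ in order of non-increasing depth. At $x$ it releases a batch of $M\,d(x)$ unit tasks of type $x$, and then deletes all but $M$ of them. The choice of the survivors is specified below.

Off-line, put the survivors on $x$, and put $M$ of the other tasks on each proper ancestor of $x$. No node visited before $x$ belongs to $\Gamma(x)$. Hence the instance and all its prefixes have $\mathsf{opt}\le M$, whichever tasks survive. The (expected) on-line load of every processor is therefore always at most $R=rM+b$.

*Deterministic algorithms.* Suppose that $R\le(t-1)M$. We claim that at least $M$ tasks of each batch go to $S$. This is clear if $\Gamma(x)\subseteq S$. Otherwise $1\le|\Gamma(x)\setminus S|\le d(x)/t$, and the number of tasks that go to $S$ is at least
$$M\,d(x)-R\,d(x)/t\ \ge\ M\,d(x)/t\ \ge\ M.$$
Let $M$ of these survive. In the end $S$ carries $M|X|\ge tM|S|$ tasks, so $R\ge tM$, a contradiction. Thus $R>(t-1)M$, and letting $M\to\infty$ gives $r\ge t-1$.

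*Randomized algorithms.* In expectation, at most $R\,d(x)/t$ tasks of the batch go outside $S$. Keep the $M$ tasks that are least likely to do so. This choice does not depend on the outcome of the coins, and the expected number of survivors in $S$ is at least $M-R/t$. If $R\le tM$, we obtain
$$R|S|\ \ge\ |X|(M-R/t)\ \ge\ |S|(tM-R).$$
Hence $R\ge tM/2$ in every case, and $r\ge t/2$. □

### 2.2. ... and a subgraph that meets it

Fix an integer $t\ge2$. We cut $T$ into layers whose thickness is proportional to the depth divided by $t$. Where the tree grows slowly, a type uses its ancestors in the layer just above it. Where the tree grows quickly, types are packed into blocks, and each block receives private processors higher up. Only this last step can fail, and we will see that it succeeds for $t=\gamma+1$.

*Layers.* Define
$$D_0=4t,\qquad u_i=\lfloor D_i/(4t)\rfloor,\qquad D_{i+1}=D_i+2u_i .$$
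*Layer $i$* consists of the nodes of depth in $[D_i,D_{i+1})$. Every $D_i$ is even, and $1=u_0\le u_1\le\cdots$. Since $D_{i+1}\le\frac54D_i$, we have
$$4tu_i\le D_i<8tu_i,\qquad D_{i+2}<13tu_i. \tag{1}$$
A node is *shallow* if its depth is less than $D_1=4t+2$.

*Cells.* A node $z$ of depth $D_i$ is an *anchor*, and we write $u(z)=u_i$. Its *cell* $C(z)$ is the set of its descendants in layers $i$ and $i+1$. Let $R(z)$ be the part of $C(z)$ in layer $i+1$. Every node lies in at most two cells, and the sets $R(z)$ partition the nodes that are not shallow.

The anchor $z$ is *thin* if $|C(z)|\le16t\,u(z)$, and *fat* otherwise. For a fat anchor, list $C(z)$ in preorder and cut the list into $\lceil|C(z)|/(16t\,u(z))\rceil$ consecutive *blocks* of at most $16t\,u(z)$ nodes. Also let
$$W(z)=\{p\in\Gamma(z):\ d(p)\text{ is even and }d(p)>d(z)/2\}.$$
An *allocation* gives each block $B$ of each fat anchor $z$ a set $V(B)\subseteq W(z)$ of $u(z)$ processors, so that all these sets are pairwise disjoint.

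**Lemma 5.** *If a rooted subtree $S$ contains an anchor $z$, then $C(z)\subseteq\mathrm{Sh}_t(S)$.*

**Proof.** Let $d(z)=D_i$, and let $x\in C(z)$ lie in layer $j\in\{i,i+1\}$. Then
$$|\Gamma(x)\setminus S|\le d(x)-D_i<D_{j+1}-D_i\le4u_j\le D_j/t\le d(x)/t.\qquad\square$$

**Lemma 6.** *For $t=\gamma+1$, an allocation exists.*

**Proof.** Make $u(z)$ copies of each block of $z$, and join each copy to all of $W(z)$. An allocation is a matching that covers all copies. By Hall's theorem, it suffices to show that for every nonempty set $Z$ of fat anchors, the number of copies belonging to $Z$ is at most $|\bigcup_{z\in Z}W(z)|$. Let $S=\Gamma(Z)$, which is a rooted subtree.

Since $\lceil y\rceil\le2y$ for $y\ge1$, a fat anchor $z$ has at most $|C(z)|/(8t)$ copies. Each node is in at most two cells. By Lemma 5 and $t>\gamma$, the number of copies is therefore at most
$$\sum_{z\in Z}\frac{|C(z)|}{8t}\le\frac{2\,|\mathrm{Sh}_t(S)|}{8t}<\frac{|S|}{4}.$$

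On the other hand, let each non-leaf node of $S$ select one of its children in $S$. This partitions $S$ into downward paths. Each path ends at a leaf of $S$, which is a member of $Z$. Consider a path of $m$ nodes ending at $z$. As $m\le d(z)$ and $d(z)$ is even, its lowest $\lceil m/2\rceil$ nodes have depth greater than $d(z)/2$. At least half of them have even depth, because $z$ does. So the path has at least $m/4$ nodes in $W(z)$. Summing over the paths gives $|\bigcup_{z\in Z}W(z)|\ge|S|/4$. □

Given an allocation, define the sets $U(x)$ as follows.

1. If $x$ is shallow, then $U(x)=\{x\}$.
2. If $x\in R(z)$, where $z$ is thin and has depth $D_i$, then $U(x)$ consists of the $u_i$ ancestors of $x$ that lie in layer $i$ and have odd depth.
3. If $x\in R(z)$, where $z$ is fat, then $U(x)=V(B)$ for the block $B$ of $z$ that contains $x$.

In all three cases $U(x)\subseteq\Gamma(x)$.

**Lemma 7.** *For every $t\ge2$ and every allocation, $\rho(U)\le29t$.*

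**Proof.** A *team* of an anchor $z$ is the set $R(z)$ if $z$ is thin, and a set $R(z)\cap B$, for a block $B$ of $z$, if $z$ is fat. We first show that every team $Y$ of $z$ satisfies
$$|\Gamma(Y)|\le29t\,u(z). \tag{2}$$
If $z$ is thin, then $\Gamma(Y)\subseteq\Gamma(z)\cup C(z)$, which has at most $24t\,u(z)$ nodes by (1). If $z$ is fat, the nodes of $B$ are consecutive in preorder. Hence every ancestor of a node of $B$ is either in $B$ or an ancestor of the first node of $B$. By (1), there are at most $(16+13)t\,u(z)$ such nodes. This proves (2).

Next, no processor is used by two teams. Teams of fat anchors use pairwise disjoint sets of processors of even depth. Teams of thin anchors use processors of odd depth. Such a processor determines the anchor, which is its ancestor at the top of its own layer.

Let $x$ belong to a team $Y$ of $z$. A type $x'\notin Y$ with $U(x')\cap U(x)\neq\emptyset$ must be shallow and belong to $U(x)$, so $\Gamma(x')\subseteq\Gamma(x)$. Hence $A(x)\subseteq\Gamma(Y)$. Since $|U(x)|=u(z)$, the required bound follows from (2).

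Finally, let $x$ be shallow. If no team uses the processor $x$, then $|A(x)|=d(x)\le4t+1$. Otherwise exactly one team $Y$, of some anchor $z$, uses it, and $A(x)\subseteq\Gamma(Y)$. By (2), it suffices to show that $u(z)=1$.

- If $z$ is thin, then $d(z)\le d(x)<D_1$, so $u(z)=u_0=1$.
- If $z$ is fat, then $d(x)$ is even and hence at most $4t$. Therefore $d(z)<2d(x)\le8t$, and again $u(z)=1$. □

### 2.3. Computing the subgraph

**Theorem 8.** *Given a tree hierarchy $T$, one can compute in polynomial time sets $U(x)$ for which sub-greedy is strictly $(29\gamma(T)+30)$-competitive for weighted tasks. If any on-line algorithm, possibly randomized, is $r$-competitive on $T$ even just for unit weights, then this sub-greedy algorithm is strictly $88r$-competitive.*

**Proof.** Try $t=2,3,\dots$ until an allocation exists. Each trial is a bipartite matching problem of polynomial size. By Lemma 6 we stop with $t\le\gamma+1\le n+1$. Lemma 7 gives $\rho(U)\le29(\gamma+1)$, and Lemma 2 gives the first claim. By Theorem 4, $29\gamma+30\le58r+30r$. □

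For arbitrary types, minimizing $\rho(U)$ is the problem MUAS, which is NP-hard to approximate within any factor below $21/20$ [4, Theorem 9]. On a tree hierarchy, Lemma 2 and Theorem 4 show that every $U$ has $\rho(U)\ge\max\{1,\gamma-1\}$. The procedure above is therefore an 87-approximation algorithm for MUAS on trees.

## 3. Application to particular trees

By Theorems 4 and 8, finding the optimal ratio of a tree up to a constant amounts to estimating $\gamma$. For $k\ge2$, write $\varphi_k(m)=\max\{1,\log_km\}$.

**Theorem 9.** *The following bounds hold, with absolute constants, for the best deterministic and the best randomized competitive ratio. In each case sub-greedy attains the upper bound.*

1. *On trees with $L$ leaves the ratio is $O(\sqrt L)$, and it is $\Omega(\sqrt L)$ on some such tree.*
2. *On trees of height $h\ge2$ with at most $k$ children per node the ratio is $O(h/\varphi_k(h))$, and it is $\Omega(h/\varphi_k(h))$ on the complete $k$-ary tree.*
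3. *On trees with $n\ge2$ nodes and at most $k$ children per node the ratio is $O(\sqrt{n/\varphi_k(n)})$, and it is $\Omega(\sqrt{n/\varphi_k(n)})$ on some such tree.*

**Proof.** *Upper bounds.* We may assume $t=\gamma\ge2$. Let $|\mathrm{Sh}_t(S)|\ge t|S|$, and let $\delta\ge1$ be the largest value of $|\Gamma(x)\setminus S|$ over $x\in\mathrm{Sh}_t(S)$. A node attaining it has $t\delta\le d(x)\le\min\{h,|S|+\delta\}$. Thus
$$t\delta\le h,\qquad(t-1)\delta\le|S|. \tag{3}$$

Each path from the root to a leaf has at most $\delta$ nodes in $\mathrm{Sh}_t(S)\setminus S$. Hence $(t-1)|S|\le L\delta$, and (3) gives $t\le\sqrt L+1$.

With at most $k$ children per node, $t|S|\le(1+k+\dots+k^\delta)|S|\le k^{2\delta}|S|$. Hence $\delta\ge\varphi_k(t)/2$. By (3) and $t|S|\le n$,
$$t\,\varphi_k(t)\le2h,\qquad t(t-1)\,\varphi_k(t)\le2n.$$
The first inequality gives $t\le\max\{\sqrt h,\,4h/\varphi_k(h)\}$. The second gives $t\le\max\{n^{1/4},\,4\sqrt{n/\varphi_k(n)}\}$. These imply the bounds in 2 and 3.

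*Lower bounds.* In each of the following examples, $\mathrm{Sh}_t(S)$ is the whole tree and has at least $t|S|$ nodes, so $\gamma\ge t$.

1. Let $t=\lfloor\sqrt L\rfloor+1$. Let $S$ be a path of $t-1$ nodes, and attach $L$ leaves to its last node.
2. In the complete tree, let $j=\lceil\log_kh\rceil<h$ and $t=\lfloor h/j\rfloor$, and let $S$ consist of the top $h-j$ levels. A node of depth $d>h-j$ has $d-h+j\le jd/h\le d/t$ ancestors outside $S$. The tree has at least $k^j|S|\ge t|S|$ nodes.
3. Let $j=\lceil\log_kn\rceil$ and $t=\lfloor\sqrt{n/j}\rfloor$, and let $S$ be a path of $tj$ nodes. Since $k^j\ge n$, the remaining nodes fit below its last node within distance $j$. □

### 3.1. Clusters are not enough

In rule 2 of our construction, two sets $U(x)$ may overlap without being equal. Such overlaps are what distinguishes sub-greedy from the cluster algorithm, and they cannot be avoided.

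**Theorem 10.** *On the complete binary tree of height $h\ge2$, every cluster algorithm has competitive ratio at least $h/\log(8\log h+12)$, even for unit weights.*

**Proof.** Let the algorithm be $r$-competitive. We may assume $r\le h$. A *cluster* is a maximal set $Y$ of types that have the same set $U(x)$, which we denote by $U_Y$.

For each $p\in\Gamma(Y)$, release $M$ unit tasks of a type in $Y$ that can use $p$. Then $\mathsf{opt}\le M$, while the algorithm puts all these tasks on $U_Y$. Letting $M\to\infty$, we get $|\Gamma(Y)|\le r|U_Y|$.

Put $s=h/r$, and number the levels from the bottom, starting at $0$. Suppose that $Y$ contains a leaf. Then $U_Y$ lies on the path from that leaf to the root. Hence $s\le|U_Y|\le h$ and $|\Gamma(Y)|\le h^2$. If the highest processor of $U_Y$ is at level $a$, the lowest is at level at most $a-s+1$. The lowest is an ancestor of all members of $Y$. So $Y$ contains at most $\min\{h^2,2^{a-s+1}\}$ leaves.

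Different clusters have different highest processors, and level $a$ has $2^{-a}$ times as many nodes as level $0$. Every leaf is in some cluster. With $a_0=\lceil2\log h\rceil+2$, it follows that
$$1\le\sum_{a\ge0}2^{-a}\min\{h^2,2^{a-s+1}\}\le a_02^{1-s}+h^22^{1-a_0}\le a_02^{1-s}+\tfrac12 .$$
Therefore $2^s\le4a_0\le8\log h+12$. □

## 4. General hierarchies

We now show that Theorem 8 does not extend from trees to all hierarchies.

**Definition 11** (*Plane hierarchy*). Take a projective plane of order $q\ge2$; one exists for every prime power $q$. It has $N=q^2+q+1$ points and $N$ lines, each line has $q+1$ points, and two distinct lines share exactly one point. The hierarchy $H_q$ has a processor for each point and for each line, and an arc from each line to each of its points.

Thus $n=2N$. We have $|\Gamma(p)|=1$ for a point $p$, and $|\Gamma(\ell)|=q+2$ for a line $\ell$.

### 4.1. A constant-competitive algorithm...

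An instance is *$\Lambda$-bounded* if the following hold at all times:

- every task has weight at most $\Lambda$;
- the alive tasks of each type $x$ have total weight at most $|\Gamma(x)|\Lambda$;
- all alive tasks together have weight at most $n\Lambda$.

Every instance is $\mathsf{opt}$-bounded.

**Lemma 12.** *Given $\Lambda$, a deterministic on-line algorithm can keep all loads at most $31\Lambda$ on every $\Lambda$-bounded instance for $H_q$. In particular, such instances have $\mathsf{opt}\le31\Lambda$.*

**Proof.** Tasks whose type is a point add at most $\Lambda$ to that point. We disregard them, and we assign all other tasks to points.

A point is *rich* if its load is at least $22\Lambda$. A line is *busy* if at least $(q+1)/2$ of its points are rich. Both notions are updated after each arrival or deletion. A *rich period* or *busy period* is a maximal time interval during which the property holds.

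There are at most $n/22<(q+1)^2/11$ rich points. We claim that fewer than $(q+1)/4$ lines are busy at any time. Otherwise take $m=\lceil(q+1)/4\rceil$ busy lines. They would contain at least
$$m\,\frac{q+1}{2}-\binom m2\ \ge\ \frac3{32}(q+1)^2\ >\ \frac{(q+1)^2}{11}$$
rich points, a contradiction.

When a line $\ell$ becomes busy, it *reserves* those of its points that lie on no other line busy at that moment. The reservation lasts for the whole busy period. By the claim, $\ell$ reserves more than $3(q+1)/4$ points. Lines that are busy at the same time have disjoint reservations, because the one that became busy later (either one, in case of a tie) avoided the other.

A task of type $\ell$ is handled as follows.

1. If some point of $\ell$ is not rich, assign the task to such a point.
2. Otherwise $\ell$ is busy. Call a point of $\ell$ *recent* if its current rich period began no earlier than the current busy period of $\ell$. Among the recent points reserved by $\ell$, choose one that carries the least weight of type $\ell$.

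Consider step 2. Every point of $\ell$ that is not recent was rich just before $\ell$ became busy, so there are fewer than $(q+1)/2$ such points. Hence more than $(q+1)/4$ points are both recent and reserved. After the assignment, the weight of type $\ell$ on the chosen point is thus at most
$$\frac{4(q+2)}{q+1}\Lambda+\Lambda<7\Lambda .$$

Now fix a rich period of a point $p$. It begins with load less than $23\Lambda$, and all later tasks reach $p$ through step 2. If such a task has type $\ell$, then $p$ is recent for $\ell$. So $\ell$ was busy at the beginning of the rich period, and already held its reservation of $p$. At most one line has this property. The later tasks therefore add less than $7\Lambda$ at any time. Including the disregarded tasks, the load is at most $(23+7+1)\Lambda$. □

**Theorem 13.** *There is a deterministic, strictly 124-competitive algorithm for weighted tasks on $H_q$.*

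**Proof.** Let $\Lambda\in\{1,2,4,\dots\}$ be the least value for which the instance seen so far, including the current task, is $\Lambda$-bounded. Then $\Lambda\le2\,\mathsf{opt}$. Whenever $\Lambda$ increases, start a new copy of the algorithm of Lemma 12 that ignores older tasks. The load is at most $31(\Lambda+\Lambda/2+\cdots)\le124\,\mathsf{opt}$. □

### 4.2. ... that no choice of subgraphs can match

**Theorem 14.** *Every sub-greedy\* algorithm on $H_q$ has competitive ratio at least $\lfloor\sqrt q\rfloor/186=\Omega(n^{1/4})$. This holds for any classes and any sets $U(x)$, even on instances in which all tasks have the same weight.*

**Proof.** Let $g=\lfloor\sqrt q\rfloor$. We build a 3-bounded instance of unit tasks on which the algorithm reaches load at least $g/2$. By Lemma 12, this instance has $\mathsf{opt}\le93$. The same construction works when every task has weight $M$, with both bounds multiplied by $M$. Letting $M\to\infty$ removes the additive constant and proves the theorem.

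In each class, consider the types that are lines, and prune them as follows. Remove a line $\ell$ if at least $g$ processors of $U(\ell)$ belong to no set $U(\ell')$ of another remaining line of the class. Repeat for as long as possible.

*Case 1: all lines are removed.* Charge to each line $g$ processors that justified its removal. Within a class, no processor is charged twice. There are $gN$ charges and $2N$ processors, so some processor $p$ is charged in at least $\lceil g/2\rceil$ classes.

Take $\lceil g/2\rceil$ of these classes in turn. In each, choose a line $\ell$ with $p\in U(\ell)$, and release tasks of type $\ell$ until one goes to $p$. Then delete the others just released. The class starts with no load, so at most $q+2$ tasks are needed. The instance is 3-bounded, and $p$ ends with load at least $g/2$.

*Case 2: a nonempty set $Y$ of lines remains in some class.* We release only types in $Y$, so the algorithm is greedy on the sets $U(\ell)$. For $\ell\in Y$, call a processor of $U(\ell)$ *shared* if it belongs to $U(\ell')$ for another $\ell'\in Y$. Shared processors are points. Fewer than $g$ processors of $U(\ell)$ are not shared.

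For $\ell\in Y$, $p\in U(\ell)$ and $0\le s\le g$, define the following procedure.

> **Raise**$(p,\ell,s)$. While the load $\lambda$ of $p$ is less than $s$:
>
> (a) for each shared $p'\in U(\ell)\setminus\{p\}$, choose $\ell'\in Y\setminus\{\ell\}$ with $p'\in U(\ell')$, and call Raise$(p',\ell',\lambda)$;
>
> (b) release tasks of type $\ell$ until one is assigned to $p$;
>
> (c) delete all alive tasks created in this iteration, except that last one.

We prove by induction on $s$ that the call terminates with load at least $s$ on $p$, deletes no older task, and leaves behind only at most $s$ new tasks, all of type $\ell$ and all on $p$. This is trivial for $s=0$.

For $s>0$, the induction hypothesis shows that after (a) the load of $p$ is still $\lambda$, and every other shared processor of $U(\ell)$ has load at least $\lambda$. In (b), greedy can prefer another processor to $p$ only if its load is at most $\lambda$. So each shared processor receives at most one task, and each of the others receives at most $\lambda+1\le g$. Step (b) therefore ends after at most $q+2+g^2\le2q+2$ tasks. Each iteration raises the load of $p$ by one, and the claim follows.

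Call Raise$(p,\ell,g)$ for any $\ell\in Y$ and $p\in U(\ell)$. This produces load $g$, and it remains to check that the instance is 3-bounded.

At any moment, at most $g$ calls with $s\ge1$ are active, because $s$ decreases along the recursion. Apart from the tasks of step (b), an active call with line $\ell$ holds

- at most $g$ tasks of type $\ell$ from its completed iterations, and
- at most $g$ tasks from each of at most $q+1$ completed subcalls of its current iteration.

These subcalls use lines that differ from $\ell$. They also differ from one another, since a line $\ell'\ne\ell$ meets $\ell$ only once. So an active call holds at most $g$ tasks of any one type, and at most $(q+2)g$ tasks in all. Only the innermost call can have tasks of step (b) in progress.

Hence each line type has at most $g^2+2q+2\le3(q+2)$ alive tasks, and the total is at most $(q+2)g^2+2q+2\le3n$. □

## 5. Conclusions and open problems

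On tree hierarchies, a large shadow is, up to a constant factor, the only obstacle to on-line load balancing. When there is none, greedy on a fixed subgraph performs well. The projective plane shows that other hierarchies behave differently: there, reservations made on-line gain a polynomial factor over every fixed choice of subgraphs and classes.

Three questions remain.

1. What is the worst ratio, over all trees, between the best sub-greedy algorithm and the best on-line algorithm? We only show that it is at most 88.
2. Does constant-factor optimality persist when the types are an arbitrary family of vertical paths in a rooted tree? This would cover tree hierarchies, intervals and nested sets at once.
3. How much can the best sub-greedy\* algorithm lose on a general hierarchy with $n$ processors? The worst loss is $\Omega(n^{1/4})$ by Theorems 13 and 14, and $O(\sqrt n)$ by [4, Theorem 22].
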